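\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\xd}{x^\dagger}
\newcommand{\as}{\alpha_\ast}

\title{Sharp H\"older Rates for Heuristic Parameter Choice Rules\\
under Muckenhoupt-Type Noise Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Tikhonov regularisation with bounded or weakly bounded noise of
unknown level. For a nonzero solution satisfying a source condition of order
$\mu\in(0,1)$, and under a Muckenhoupt noise condition, the quasi-optimality rule
is known to achieve the optimal rate raised to the power $\mu$. We improve this
power to $2\mu/(1+\mu)$ while weakening the noise condition, which then also
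admits Gaussian noise for severely ill-posed problems. Corresponding improvements
hold for the heuristic discrepancy, Hanke--Raus and simple L-curve rules below
their saturation indices. If the ratios of consecutive singular values are bounded
and the constant in the noise condition is sufficiently large, then the new rates
are the exact worst-case rates, and we determine how far the noise condition can
be relaxed by a power before they are lost.
\end{abstract}

\section{Introduction}

Throughout, $T:X\to Y$ is a compact linear operator of infinite rank between
Hilbert spaces, scaled so that $\|T\|=1$. We seek the minimum-norm solution $\xd$ of
\[
 Tx=y
\]
from perturbed data $y^\delta=y+e$. The error $e$ need only be \emph{weakly bounded}
(cf.~\cite{ELN}): for a fixed $p\in[0,\frac12]$, its \emph{level}
\[
 \eta:=\|(TT^\ast)^p e\|
\]
is finite. The classical setting is $p=0$. As approximations we use the Tikhonov
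solutions
\[
 x_\alpha^\delta:=(T^\ast T+\alpha I)^{-1}T^\ast y^\delta ,
\]
and we write $x_\alpha$ when $e=0$. If $\xd\in\mathcal R((T^\ast T)^\mu)$ with
$0<\mu\le1$, then a suitable choice of $\alpha$ in terms of $\eta$ gives an error of
the optimal order
\[
 \eta^{r_\mu},\qquad r_\mu:=\frac{2\mu}{2\mu+2p+1}.
\]
A \emph{heuristic rule} dispenses with $\eta$ and takes
\begin{equation}\label{rule}
 \as\in\argmin_{\alpha\in(0,1]}\psi(\alpha,y^\delta)
\end{equation}
for a computable functional $\psi$.

By the Bakushinskii veto \cite{Bak}, such a rule can converge only if the noise is
restricted. Kindermann and Neubauer \cite{KN,Neu,Kin} developed a convergence
theory under conditions of Muckenhoupt type, and Kindermann and Raik \cite{KR}
extended it to weakly bounded noise. For the quasi-optimality rule and $\xd\ne0$,
their result \cite[Theorem~1]{KR} is
\begin{equation}\label{old}
 \|x^\delta_{\as}-\xd\|=\mathcal O\big(\eta^{r_\mu\,\mu}\big).
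\end{equation}
Rates of the same form appear in \cite{KPP,KRL}. To our knowledge they are the best
available for these rules without further assumptions on $\xd$; under an additional
regularity condition on $\xd$ the optimal order is attained \cite[Theorem~2]{KR}.
The theory has a second limitation: for exponentially decaying singular values and
Gaussian noise, the Muckenhoupt condition fails almost surely
\cite[Theorem~3]{KPP}.

Our aim is to find the true worst-case rate. Under the hypotheses of \eqref{old}
we prove
\begin{equation}\label{new}
 \|x^\delta_{\as}-\xd\|=\mathcal O\Big(\eta^{r_\mu\frac{2\mu}{1+\mu}}\Big),
\end{equation}
which is better for every $0<\mu<1$. For instance, $\eta^{1/4}$ becomes $\eta^{1/3}$
when $p=0$ and $\mu=\frac12$. For $\mu<1$, a weaker noise condition suffices, and it
holds almost surely in the Gaussian example just mentioned. If the ratios of
consecutive singular values of $T$ are bounded and the constant in the noise
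condition is large enough, then the exponent in \eqref{new} cannot be increased,
even for a fixed solution.

Section~\ref{sec:upper} contains the upper bounds, for a family of functionals that
includes the classical ones. Section~\ref{sec:lower} contains the matching lower
bounds. There we also show that, under the same restrictions, a loss of order is
unavoidable for a much larger class of functionals, and we identify functionals for
which it is smallest. The letters $c,C$ stand for positive constants that are
independent of $\alpha$ and $e$ and may change from line to line; $\asymp$ denotes
a two-sided bound with such constants.

\section{Convergence Rates for Heuristic Rules}\label{sec:upper}

Let $1=\lambda_1\ge\lambda_2\ge\dots>0$ be the nonzero eigenvalues of $T^\ast T$,
with orthonormal eigenvectors $v_i$ and $Tv_i=\sqrt{\lambda_i}\,u_i$. Let $E_\beta$
be the orthogonal projection onto the closed span of $\{v_i:\lambda_i\le\beta\}$.
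As in \cite{KR}, components of the data in $\ker T^\ast$ are projected out, so data
are identified with their coefficient sequences with respect to $(u_i)$. We put
\[
 s:=p+\tfrac12,\qquad x_i:=\langle\xd,v_i\rangle,\qquad \xi_i:=e_i/\sqrt{\lambda_i}.
\]
Then $\eta^2=\sum_i\lambda_i^{2s}|\xi_i|^2$, $r_\mu=\mu/(\mu+s)$, and
\begin{equation}\label{coef}
 \langle x_\alpha^\delta-\xd,v_i\rangle=\frac{\lambda_i\xi_i-\alpha x_i}{\lambda_i+\alpha}.
\end{equation}

The usual functionals follow a common pattern (cf.~\cite{KRL}), which we write as
\[
 \psi_{a,b}^2(\alpha,y^\delta):=\sum_i\phi(\lambda_i/\alpha)^2\,|x_i+\xi_i|^2,
 \qquad \phi(t):=\frac{t^a}{(1+t)^{a+b}} .
\]
The cases of interest are:
\begin{itemize}
\item the quasi-optimality functional
$\alpha\|\frac{\mathrm d}{\mathrm d\alpha}x_\alpha^\delta\|$, with $(a,b)=(1,1)$;
\item the modified heuristic discrepancy functional \cite{HR,KR}
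\[
 \alpha^{-q-\frac12}\|(TT^\ast)^q(Tx_\alpha^\delta-y^\delta)\|,\qquad p\le q<\tfrac12,
\]
with $(a,b)=(q+\frac12,\frac12-q)$;
\item the modified Hanke--Raus functional \cite{HR,KR}
\[
 \alpha^{-q}\|(TT^\ast+\alpha I)^{-\frac12}(TT^\ast)^q(Tx_\alpha^\delta-y^\delta)\|,
 \qquad p\le q\le\tfrac12,
\]
with $(a,b)=(q+\frac12,1-q)$;
\item the simple L-curve functional \cite{KRL}
$\langle x_\alpha^\delta,-\alpha\frac{\mathrm d}{\mathrm d\alpha}x_\alpha^\delta\rangle^{1/2}$,
with $(a,b)=(1,\frac12)$.
\end{itemize}
Unless stated otherwise, $\psi=\psi_{a,b}$ and
\begin{equation}\label{range}
 s\le a\le1,\qquad 0<\mu\le b\le1 .
\end{equation}
We shall often use that
\begin{equation}\label{filter}
 \tfrac14\min\{t^a,t^{-b}\}\le\phi(t)\le\min\{t^a,t^{-b}\}.
\end{equation}

To formulate the noise condition, let $\nu:=2a-1$ and
\[
 H(\alpha)^2:=\sum_{\lambda_i>\alpha}|\xi_i|^2,\qquad
 L(\alpha)^2:=\sum_{\lambda_i\le\alpha}\Big(\frac{\lambda_i}{\alpha}\Big)^{\nu+1}|\xi_i|^2,
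 \qquad W^2:=H^2+L^2 .
\]
For $K>0$ and $\kappa\ge0$, we denote by $\N_\nu^\kappa(K)$ the set of weakly
bounded $e\neq0$ such that
\begin{equation}\label{noise}
 H(\alpha)\le K\,L(\alpha)\Big(1+\frac{L(\alpha)}{\eta}\Big)^{\kappa}
 \qquad\text{for all }\alpha\in(0,1].
\end{equation}
For $\kappa=0$ this is the Muckenhoupt condition $\N_\nu$ of \cite{KR}, with
constant $K^2$. The sets $\N_\nu^\kappa(K)$ are invariant under rescaling of $e$.
They grow when $K$ or $\kappa$ increases and when $\nu$ decreases.

The following example shows what is gained by allowing $\kappa>0$. Let
\begin{equation}\label{example}
 \lambda_i\asymp\exp(-c\,i^\gamma),\qquad e_i=\tau\,i^{-\zeta}g_i,\qquad \gamma,\tau>0,
\end{equation}
where the $g_i$ are standard Gaussian variables with any joint distribution. Assume
that $p>0$ and $\zeta\in\mathbb R$, or that $p=0$ and $\zeta>\frac12$. This includes
the one-dimensional backward heat equation with white noise ($\gamma=2$,
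$\zeta=0$). Almost surely, $\eta/\tau$ is finite, no $g_i$ vanishes, and, by the
Borel--Cantelli lemma, $i^{-2}\le|g_i|\le i$ for large $i$. Moreover,
$\log n=o(|\log\lambda_n|)$ and $\log\lambda_{n+1}/\log\lambda_n\to1$. For
$\lambda_{n+1}\le\alpha<\lambda_n$ and $n\to\infty$ we therefore have
\[
 H(\alpha)\le\tau\lambda_n^{-\frac12-o(1)},\qquad
 L(\alpha)\ge\frac{\lambda_{n+1}}{\lambda_n}|\xi_{n+1}|\ge\tau\lambda_n^{-\frac12+o(1)}.
\]
Hence, for every $\kappa>0$, condition \eqref{noise} holds almost surely with a
random $K$ that does not depend on $\tau$. By contrast, if $\gamma=1$,
$\zeta>\frac12$ and the $g_i$ are independent, then almost surely $e$ lies in no
$\N_1^0(K)$ \cite[Theorem~3]{KPP}.

\paragraph{Convergence analysis}
Let $X_\mu:=\mathcal R((T^\ast T)^\mu)$, normed by
$\|(T^\ast T)^\mu\omega\|_\mu:=\|\omega\|$ for $\omega\perp\ker T$. For fixed
$0<\rho_0<\rho$ we consider solutions in
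\[
 \M:=\{x\in X_\mu:\ \|x\|_\mu\le\rho,\ \|T^\ast Tx\|\ge\rho_0\}.
\]
Every nonzero element of $X_\mu$ belongs to such a set, so this only quantifies the
source condition and the assumption $T^\ast y\ne0$ of \cite{KR}. We begin with the
standard upper bounds.

\begin{proposition}\label{prop:upper}
For $\xd\in\M$ and $\alpha\in(0,1]$,
\begin{align*}
 \max\{\|x_\alpha-\xd\|,\psi(\alpha,y)\}&\le\rho\,\alpha^\mu,\\
 \max\{\|x_\alpha^\delta-x_\alpha\|,\psi(\alpha,e)\}&\le W(\alpha)\le\eta\,\alpha^{-s}.
\end{align*}
\end{proposition}
\begin{proof}
Let $t=\lambda_i/\alpha$. Both $1/(1+t)$ and $\phi(t)$ are at most $t^{-\mu}$. Both
$t/(1+t)$ and $\phi(t)$ are at most $\min\{1,t^a\}\le t^s$. Finally,
$W(\alpha)^2=\sum_i\min\{1,(\lambda_i/\alpha)^{2a}\}|\xi_i|^2$.
\end{proof}

For $0<\eta\le1$, the function $W$ is positive, continuous and nonincreasing, with
$W(1)\le1$. There is thus a unique $\alpha_0\in(0,1]$ with
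\begin{equation}\label{eps}
 \epsilon:=\alpha_0^\mu=W(\alpha_0),\qquad\text{and we have}\quad\epsilon\le\eta^{r_\mu}.
\end{equation}
The number $\epsilon$ is the accuracy obtained by balancing the two bounds for the
particular noise $e$. Our rates are expressed by means of the exponent
\begin{equation}\label{theta}
 \theta:=\frac{\mu}{b}\cdot\frac{a+b}{a+\mu}.
\end{equation}
It equals $1$ if $\mu=b$, and $\mu/b<\theta<1$ if $\mu<b$.

\subsection{The Improved Error Bound}

We need to estimate both parts of the error by the functional. For the propagated
noise, this is the purpose of the noise condition.

\begin{lemma}\label{lem:noise}
Let $e\in\N_\nu^\kappa(K)$. Then
\[
 \|x_\alpha^\delta-x_\alpha\|\le C\,\psi(\alpha,e)\Big(1+\frac{\psi(\alpha,e)}{\eta}\Big)^\kappa .
\]
Moreover, $\psi(\alpha,e)\to\infty$ as $\alpha\to0$, and the minimum in \eqref{rule}
is attained.
\end{lemma}
\begin{proof}
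By \eqref{filter}, $L(\alpha)\le4\psi(\alpha,e)$. The estimate follows from
Proposition~\ref{prop:upper}, $W\le H+L$ and \eqref{noise}. If $\xi$ were square
summable, then $L(\alpha)\to0$ and $H(\alpha)\to\|\xi\|>0$ as $\alpha\to0$, contrary
to \eqref{noise}. Hence $H(\alpha)\to\infty$, and so $L(\alpha)\to\infty$. Since
$\psi(\cdot,y)$ is bounded and $\psi(\cdot,y^\delta)$ is continuous on $(0,1]$, a
minimiser exists.
\end{proof}

For the approximation error, the earlier proofs bound $\alpha$ in terms of the
functional and insert the result into $\rho\alpha^\mu$; this yields the exponent
$\mu/b$. However, a small value of $\psi(\alpha,y)$ also restricts the components
of $\xd$ with $\lambda_i$ far below $\alpha$. We exploit this by an interpolation
argument of the kind used for the discrepancy principle and for a posteriori error
estimates \cite{EHN,HR}.

\begin{lemma}\label{lem:interp}
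Let $\xd=(T^\ast T)^\mu\omega\in\M$ and $\psi(\alpha,y)\le d$. Then, for every
$N>0$ and $\beta:=Nd^{\theta/\mu}$,
\[
 \|x_\alpha-\xd\|\le d+\Big(N^\mu\|E_\beta\omega\|+(4/\rho_0)^{a/b}N^{-a}\Big)d^{\theta}.
\]
\end{lemma}
\begin{proof}
For $\lambda,\alpha\in(0,1]$, \eqref{filter} gives
$\phi(\lambda/\alpha)\ge\frac14\lambda\alpha^b$. Therefore
$d\ge\frac14\alpha^b\|T^\ast T\xd\|$, and $\alpha\le(4d/\rho_0)^{1/b}$. If
$\lambda_i>\beta$ and $t=\lambda_i/\alpha$, then
\[
 \frac1{1+t}\le\frac1{(1+t)^b}=\phi(t)\Big(1+\frac1t\Big)^a
 \le\phi(t)\Big(1+\frac{\alpha^a}{\beta^a}\Big).
\]
Splitting the spectrum at $\beta$, we obtain
\[
 \|x_\alpha-\xd\|\le\|E_\beta\xd\|+\Big(1+\frac{\alpha^a}{\beta^a}\Big)d
 \le\beta^\mu\|E_\beta\omega\|+d+(4/\rho_0)^{a/b}\beta^{-a}d^{1+a/b}.
\]
It remains to note that $1+a/b-a\theta/\mu=\theta$.
\end{proof}

The two lemmas are combined through the case distinction used in \cite{Kin,KRL}.

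\begin{theorem}\label{th:upper}
Assume \eqref{range}. Let $\xd\in\M$, $e\in\N_\nu^\kappa(K)$ and $\eta\le1$. Then
every minimiser $\as$ of $\psi_{a,b}(\cdot,y^\delta)$ satisfies
\begin{equation}\label{main}
 \|x^\delta_{\as}-\xd\|\le C\Big(\epsilon^\theta+\epsilon\big(1+\epsilon/\eta\big)^\kappa\Big)
 \le C'\eta^{R},
\end{equation}
where $C,C'$ depend only on $a,b,\mu,\rho,\rho_0,K,\kappa$, and
\[
 R:=\min\big\{r_\mu\theta,\ r_\mu-\kappa(1-r_\mu)\big\}.
\]
In particular, $R=r_\mu\theta$ whenever $\kappa\le\kappa_\ast:=\mu(1-\theta)/s$. If
$\mu<b$ and $\kappa<\kappa_\ast$, then for each fixed $\xd\in\M$ the error is
$o(\eta^{r_\mu\theta})$ as $\eta\to0$, uniformly in $e\in\N_\nu^\kappa(K)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:upper} and \eqref{eps},
$\psi(\as,y^\delta)\le\psi(\alpha_0,y^\delta)\le(\rho+1)\epsilon$.

Suppose that $\as\le\alpha_0$. Then $\|x_{\as}-\xd\|$ and $\psi(\as,y)$ are at most
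$\rho\epsilon$. The triangle inequality gives $\psi(\as,e)\le(2\rho+1)\epsilon$, and
by Lemma~\ref{lem:noise} the total error is at most
$C\epsilon(1+\epsilon/\eta)^\kappa$.

Suppose that $\as>\alpha_0$. Then $\|x^\delta_{\as}-x_{\as}\|$ and $\psi(\as,e)$ are
at most $W(\as)\le\epsilon$, so $\psi(\as,y)\le(\rho+2)\epsilon$. By
Lemma~\ref{lem:interp} with $N=1$, the total error is at most $C\epsilon^\theta$.

This proves the first inequality in \eqref{main}. The second follows from
$\epsilon\le\eta^{r_\mu}$ and $1+\epsilon/\eta\le2\eta^{r_\mu-1}$.

Now let $\mu<b$ and $\kappa<\kappa_\ast$. The bound in the first case is then
$o(\eta^{r_\mu\theta})$. In the second case, apply Lemma~\ref{lem:interp} with
$d=(\rho+2)\eta^{r_\mu}$ and any fixed $N$. Since $\theta<1$ and
$\|E_\beta\omega\|\to0$, the error is at most $(CN^{-a}+o(1))\eta^{r_\mu\theta}$,
with $C$ independent of $N$. As $N$ is arbitrary, the last assertion follows.
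\end{proof}

\subsection{The Classical Rules}

For $\kappa=0$, the known and the new rates are the following powers of the optimal
rate $\eta^{r_\mu}$. The known powers are those of \cite[Theorems~1, 3 and~5]{KR}
and, in the last row and for $p=0$, of \cite{KRL}.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}
rule & smoothness & known power & new power $\theta$\\\hline
quasi-optimality & $\mu\le1$ & $\mu$ & $\frac{2\mu}{1+\mu}$\\
heuristic discrepancy & $\mu\le\frac12-q$ & $\frac{2\mu}{1-2q}$
 & $\frac{2\mu}{1-2q}\cdot\frac{2}{2\mu+2q+1}$\\
Hanke--Raus ($q\le\frac12$) & $\mu\le1-q$ & $\frac{\mu}{1-q}$
 & $\frac{\mu}{1-q}\cdot\frac{3}{2\mu+2q+1}$\\
simple L-curve & $\mu\le\frac12$ & $2\mu$ & $\frac{3\mu}{1+\mu}$
\end{tabular}
\end{center}
The improvement is strict except at the saturation index $\mu=b$, where both powers
equal one. For $\mu<b$ we also have $\kappa_\ast>0$. Thus, in the severely ill-posed
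example \eqref{example}, the error is almost surely $o(\tau^{r_\mu\theta})$ as
$\tau\to0$ for every nonzero $\xd\in X_\mu$ with $0<\mu<b$.

\section{Lower Bounds}\label{sec:lower}

In this section we assume that $\mu<b$ and
\begin{equation}\label{gap}
 h:=\frac12\inf_i\frac{\lambda_{i+1}}{\lambda_i}>0 .
\end{equation}
This allows polynomial and exponential decay of the eigenvalues, but not
\eqref{example} with $\gamma>1$. Put $\ell_0:=1$, and let $\ell_{j+1}$ be the
largest eigenvalue not exceeding $\ell_j/2$. With
$j(\alpha):=\min\{j:\ell_j\le\alpha\}$ we have
\[
 h\ell_j\le\ell_{j+1}\le\tfrac12\ell_j,\qquad
 h\alpha<\ell_{j(\alpha)}\le\alpha\quad\text{for }\alpha\in(0,1].
\]
We write $[j]$ for the first index $i$ with $\lambda_i=\ell_j$. In the
constructions below, all coefficients that are not specified are zero. The linear
span of the $v_i$ is denoted by $X_{\mathrm{fin}}$; it is dense in $X_\mu$.

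So that the results do not depend on how ties are broken, we estimate
\[
 \E(\xd,e):=\inf\big\{\|x^\delta_{\as}-\xd\|:\ \as\text{ satisfies \eqref{rule}}\big\},
 \qquad\inf\emptyset:=\infty .
\]
Part of the argument uses very little about $\psi$. We say that a functional has
property $(S_a)$ if each $\psi(\alpha,\cdot)$ is a seminorm on the weakly bounded
data $f=(f_i)$ and there are $c_0,C_0>0$ such that, for all $f$ and $\alpha\in(0,1]$,
\begin{equation}\tag{$S_a$}
 c_0\max_{h\alpha<\lambda_i\le\alpha}\frac{|f_i|}{\sqrt{\lambda_i}}
 \le\psi(\alpha,f)\le C_0\,\alpha^{-a}\|(TT^\ast)^{a-\frac12}f\| .
\end{equation}
By \eqref{filter}, $\psi_{a,b}$ has both $(S_a)$ and $(S_s)$, with $c_0=h/4$ and
$C_0=1$.

\subsection{The Muckenhoupt Condition}

The term $\epsilon^\theta$ in \eqref{main} is caused by solutions whose
coefficients vanish on a long part of the spectrum. The functional has a deep
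minimum there, and the rule discards the components beyond it.

\begin{lemma}\label{lem:over}
Let $\psi$ be any functional with property $(S_a)$. Fix $x^0\in X_{\mathrm{fin}}$
and $\Delta,c_1,C_1,\sigma>0$, and suppose that
\begin{equation}\label{A}
 \inf_{\beta\le\alpha\le1}\psi(\alpha,Tx^0)\le C_1\beta^b\qquad\text{for all }\beta\in(0,1].
\end{equation}
Then there are $c,\epsilon_0>0$ with the following property. If a number
$\epsilon=\alpha_0^\mu\in(0,\epsilon_0]$ and a weakly bounded $e$ satisfy
\begin{alignat}{2}
 \psi(\alpha,Tx+e)&\ge c_1\epsilon
 &\qquad&\text{whenever }\alpha\le\alpha_0\text{ and }E_\alpha x=0,\label{B}\\
 \psi(\alpha,e)&\le C_1\epsilon\,(\alpha_0/\alpha)^\sigma
 &&\text{whenever }\alpha\ge\alpha_0,\label{C}
\end{alignat}
then $\E(\xd,e)\ge c\,\epsilon^\theta$ for some $\xd$ with $\|\xd-x^0\|_\mu\le\Delta$.
\end{lemma}
\begin{proof}
Let $m:=j(c_3\epsilon^{\theta/\mu})$ and $n:=j(\alpha_0)$, where $c_3>0$ is fixed
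below. Since $\theta<1$, for small $\epsilon$ we have $\ell_m>\alpha_0$, $m<n$ and
$E_{\ell_m}x^0=0$. Put $\Delta_1:=\Delta\,(1+\sum_{k\ge0}4^{-k\mu})^{-1/2}$ and
$\xd:=x^0+w$, where
\[
 |w_{[m]}|=\Delta_1\ell_m^\mu,\qquad |w_{[j]}|=\Delta_1\ell_n^\mu\quad(m<j\le n),
\]
and the signs are such that $|w_{[j]}+\xi_{[j]}|\ge|w_{[j]}|$. Then
$\|w\|_\mu\le\Delta$, and each of these coefficients has modulus at least
$\Delta_1h^\mu\epsilon$. Using $(S_a)$ for $\ell_n\le\alpha\le\ell_m$ and \eqref{B}
for $\alpha<\ell_n$, we find
\begin{equation}\label{barrier}
 \psi(\alpha,y^\delta)\ge c_2\epsilon\quad\text{for all }\alpha\le\ell_m,
 \qquad c_2:=\min\{c_1,c_0\Delta_1h^\mu\}.
\end{equation}

Let $\beta:=(c_2\epsilon/(8C_1))^{1/b}$. By \eqref{A} there is $\bar\alpha\ge\beta$
with $\psi(\bar\alpha,Tx^0)\le c_2\epsilon/4$. Since $\theta(a+\mu)/\mu=1+a/b$,
property $(S_a)$ gives
\[
 \psi(\bar\alpha,Tw)\le C_0\beta^{-a}\ell_m^{a+\mu}\Delta\le C\,c_3^{a+\mu}\epsilon
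\]
with $C$ independent of $c_3$. We fix $c_3$ so that this is at most $c_2\epsilon/4$.
As $\mu<b$, we have $\alpha_0/\beta\to0$ when $\epsilon\to0$, so \eqref{C} gives
$\psi(\bar\alpha,e)\le c_2\epsilon/4$ for small $\epsilon$. Altogether
$\psi(\bar\alpha,y^\delta)\le\frac34c_2\epsilon$, and by \eqref{barrier} every
minimiser satisfies $\as>\ell_m$.

Finally, $|\xi_{[m]}|\le\psi(\ell_m,e)/c_0\le C_1\epsilon/c_0$. By \eqref{coef},
\[
 \|x^\delta_{\as}-\xd\|\ge\tfrac12\big(|w_{[m]}|-|\xi_{[m]}|\big)
 \ge\tfrac12\Delta_1(hc_3)^\mu\epsilon^\theta-C\epsilon ,
\]
which is at least $c\,\epsilon^\theta$ for small $\epsilon$.
\end{proof}

It follows that \eqref{main} with $\kappa=0$ is sharp for each individual noise.

\begin{theorem}\label{th:each}
Assume \eqref{range}, \eqref{gap} and $\mu<b$, and let $\psi=\psi_{a,b}$ and $K>0$.
There are $c,C,\eta_0>0$ such that every $e\in\N_\nu^0(K)$ with $\eta\le\eta_0$
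satisfies
\[
 c\,\epsilon^\theta\le\sup_{\xd\in\M}\E(\xd,e)\le C\epsilon^\theta ,
\]
where $\epsilon$ is given by \eqref{eps}.
\end{theorem}
\begin{proof}
The upper bound is contained in Theorem~\ref{th:upper}. The set $\M$ contains the
ball in $X_\mu$ with centre $x^0=\frac12(\rho+\rho_0)v_1$ and radius
$\Delta=\frac12(\rho-\rho_0)$, so it suffices to check the hypotheses of
Lemma~\ref{lem:over}. Condition \eqref{A} holds for every $x^0\in X_{\mathrm{fin}}$,
because $\psi(\beta,Tx^0)\le\|x^0\|_b\,\beta^b$. The noise condition gives
$W^2\le(1+K^2)L^2$. If $\alpha\le\alpha_0$ and $E_\alpha x=0$, then
\[
 \psi(\alpha,Tx+e)\ge\frac{L(\alpha)}4\ge\frac{\epsilon}{4\sqrt{1+K^2}},
\]
which is \eqref{B}. Between consecutive eigenvalues, $H$ is constant and $L$ is a
multiple of $\alpha^{-a}$, so
\[
 \alpha\,(W^2)'=-2aL^2\le-2\sigma W^2,\qquad\sigma:=a/(1+K^2).
\]
As $W$ is continuous, $\alpha^\sigma W(\alpha)$ is nonincreasing. Together with
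Proposition~\ref{prop:upper}, this gives \eqref{C}.
\end{proof}

To pass from $\epsilon$ to $\eta$, we use the noise $e^{m,d}$ defined, for $m\ge0$
and $d>0$, by
\[
 \xi_{[j]}=d\,(\ell_m/\ell_j)^{s/2}\qquad(j\ge m).
\]

\begin{lemma}\label{lem:test}
The noise $e^{m,d}$ belongs to $\N_1^0(2/h)$, and its level lies between
$d\ell_m^s$ and $2d\ell_m^s$. If $\psi$ has property $(S_s)$, then for each
$\eta\in(0,1]$ some noise of this form has level $\eta$ and satisfies \eqref{B} and
\eqref{C} with a number $\epsilon\asymp\eta^{r_\mu}$ and with $c_1,C_1,\sigma$
independent of $\eta$.
\end{lemma}
\begin{proof}
Since $\sum_{k\ge0}2^{-ks}<4$, summing geometric series gives the bounds for the
level, and also $H(\alpha)\le2\xi_{[j(\alpha)]}$ for $\alpha<\ell_m$. For these
$\alpha$ we have $L(\alpha)\ge h\,\xi_{[j(\alpha)]}$, while $H(\alpha)=0$ for
$\alpha\ge\ell_m$. This proves the first assertion.

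Given $\eta$, take $m:=j(\eta^{1/(\mu+s)})$ and $\alpha_0:=\ell_m$, and choose $d$
so that the level equals $\eta$. Then $d\asymp\epsilon:=\alpha_0^\mu\asymp\eta^{r_\mu}$.
The left inequality in $(S_s)$ gives \eqref{B}, because $\xi_{[j(\alpha)]}\ge d$ for
$\alpha\le\alpha_0$. The right one gives \eqref{C} with $\sigma=s$.
\end{proof}

This noise also explains our restriction $q\le\frac12$ for the Hanke--Raus rule,
which is not imposed in \cite[Theorem~5]{KR}. Let $p=\frac12<q<1$, so that $a>s=1$,
and let $\xd\neq0$. Keep the level $\eta$ of $e=e^{m,d}$ fixed and let $m\to\infty$.
As above, $e\in\N^0_{2q}(2h^{-a})$. Since
$\psi(\alpha,e)\le\alpha^{-a}\ell_m^{a-1}\eta$, the function $\psi(\cdot,y^\delta)$
converges locally uniformly on $(0,1]$ to $\psi(\cdot,y)$, which is positive and
tends to zero at the origin. Hence $\as\to0$. By \eqref{coef}, the error is at least
$\frac12\eta/(\ell_m+\as)-\|\xd\|$, which tends to infinity. So the restriction
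cannot be dropped in general.

\subsection{The Relaxed Noise Condition}

The second term in \eqref{main} reflects the opposite failure. If $\kappa>0$, the
noise may have one large coefficient followed by many small ones, and the rule then
selects too small a parameter.

\begin{lemma}\label{lem:under}
Let $\psi=\psi_{a,b}$ and $\kappa>0$. There is $K_0$, depending only on
$a,b,p,h,\kappa$, with the following property. For every $x^0\in X_{\mathrm{fin}}$
and $\Delta>0$ there is $c>0$ such that, for all sufficiently small $\eta$,
\[
 \E(\xd,e)\ge c\,\eta^{r_\mu-\kappa(1-r_\mu)}
\]
for some $e\in\N_\nu^\kappa(K_0)$ of level $\eta$ and some $\xd$ with
$\|\xd-x^0\|_\mu\le\Delta$.
\end{lemma}
\begin{proof}
Let $C_2^2:=\sum_{i\ge0}(4^{-ib}+2^{-i(2a-s)})$ and $c_4:=h/(8C_2)\le1$. With a
constant $M$ to be fixed below, put
\[
 m:=j\big((M\eta)^{\frac1{\mu+s}}\big),\quad\beta:=\ell_m,\quad
 k:=j(\beta^{1+\kappa}),\quad n:=j(\beta^{1+\kappa+2\kappa/b}).
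\]
For small $\eta$ we have $m<k<n$ and $E_\beta x^0=0$. We also have
$\sqrt n\le\beta^{-s\kappa}$, since $n=\mathcal O(|\log\beta|)$. Define
\[
 \xi_{[j]}:=\begin{cases}
 d,&m\le j<k,\\
 d\beta^{-s\kappa},&j=k,\\
 c_4d,&k<j<n,\\
 c_4d\,(\ell_n/\ell_j)^{s/2},&j\ge n.
 \end{cases}
\]
Since $\ell_k^s\beta^{-s\kappa}\le\beta^s$, the level of this noise lies between
$d\beta^s$ and $Cd\beta^s$, with an absolute constant $C$. We choose $d$ so that it
equals $\eta$. Then $d\asymp\beta^\mu/M$, with constants independent of $M$.

We first check \eqref{noise}. For $\alpha\ge\beta$ we have $H(\alpha)=0$. For
$\alpha<\beta$ we have $L(\alpha)\ge h\,\xi_{[j(\alpha)]}\ge hc_4d$, and hence
$L(\alpha)/\eta\ge c\beta^{-s}$. Consequently,
\[
 H(\alpha)\le d\sqrt n+d\beta^{-s\kappa}+2\xi_{[j(\alpha)]}
 \le CL(\alpha)\beta^{-s\kappa}\le K_0L(\alpha)\big(L(\alpha)/\eta\big)^\kappa,
\]
where $K_0$ depends only on $h$, $c_4$ and $\kappa$.

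Let $\xd:=x^0+w$, where $|w_{[j]}|=d$ for $0\le j<m$ and the signs are such that
$|x^0_{[j]}+w_{[j]}|\ge d$. Then $\|w\|_\mu\le Cd\beta^{-\mu}\le C/M$, and we fix $M$
so that $\|w\|_\mu\le\Delta$. Now $|x_{[j]}+\xi_{[j]}|\ge d$ for all $j\le k$, so
$(S_a)$ gives
\[
 \psi(\alpha,y^\delta)\ge hd/4\qquad\text{for all }\alpha\ge\ell_k .
\]
We compare this with $\psi(\ell_n,y^\delta)$, using \eqref{filter}. The
contribution of $x^0$ is at most $\|x^0\|_b\,\beta^b=o(d)$. The coefficients of $w$
and $\xi$ with $j\le k$ contribute at most
\[
 Cd\beta^{-s\kappa}(\ell_n/\ell_k)^b\le Cd\beta^{(2-s)\kappa}=o(d).
\]
Those with $j>k$ contribute at most $C_2c_4d=hd/8$. For small $\eta$, every
minimiser therefore satisfies $\as<\ell_k$. Since $x_{[k]}=0$, \eqref{coef} yields
\[
 \|x^\delta_{\as}-\xd\|\ge\tfrac12\xi_{[k]}\asymp\beta^{\mu-s\kappa}
 \asymp\eta^{r_\mu-\kappa(1-r_\mu)}. \qedhere
\]
\end{proof}

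We can now show that the exponent $R$ is exact. The passage to a fixed solution is
the usual Baire category argument. Let
\[
 \E_\eta(\xd):=\sup\{\E(\xd,e):\ e\in\N_\nu^\kappa(K)\text{ has level }\eta\}.
\]

\begin{theorem}\label{th:exact}
Assume \eqref{range}, \eqref{gap} and $\mu<b$. Let $\psi=\psi_{a,b}$, $\kappa\ge0$,
and let $K$ be sufficiently large in terms of $a,b,p,h,\kappa$; for $\kappa=0$,
$K\ge2/h$ suffices. Then
\[
 \sup_{\xd\in\M}\E_\eta(\xd)\asymp\eta^R\qquad\text{as }\eta\to0 .
\]
Moreover, if $\chi$ is any positive function with $\chi(\eta)\to0$ as $\eta\to0$, then
\[
 \limsup_{\eta\to0}\frac{\E_\eta(\xd)}{\chi(\eta)\,\eta^R}=\infty
\]
for all $\xd$ in a dense $G_\delta$ subset of $X_\mu$.
\end{theorem}
\begin{proof}
Recall that $\N_1^0(2/h)\subset\N_\nu^\kappa(K)$ for $K\ge2/h$, and that \eqref{A}
holds for every $x^0\in X_{\mathrm{fin}}$. By Lemmas~\ref{lem:over}
and~\ref{lem:test}, and by Lemma~\ref{lem:under} if $\kappa>0$, for all
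$x^0\in X_{\mathrm{fin}}$ and $\Delta>0$ there is $c>0$ such that
\begin{equation}\label{ball}
 \sup_{\|\xd-x^0\|_\mu\le\Delta}\E_\eta(\xd)\ge c\,\eta^R\qquad\text{for all small }\eta.
\end{equation}
As $\M$ contains such a ball, the first assertion follows from
Theorem~\ref{th:upper}.

Next, $\E(\cdot,e)$ is lower semicontinuous on $X_\mu$ for each
$e\in\N_\nu^\kappa(K)$. Indeed, let $x^k\to x$. Since $\phi\le1$, the functions
$\psi(\cdot,Tx^k+e)$ converge to $\psi(\cdot,Tx+e)$ uniformly on $(0,1]$. By
Lemma~\ref{lem:noise} their minimisers stay away from zero, and every accumulation
point is a minimiser for $x$. The claim follows because the error is jointly
continuous in the parameter and the solution.

Hence $\E_\eta$ is lower semicontinuous too, and the sets
\[
 U_N:=\bigcup_{0<\eta<1/N}\{x\in X_\mu:\ \E_\eta(x)>N\chi(\eta)\eta^R\},\qquad N\in\mathbb N,
\]
are open. They are dense by \eqref{ball}. By Baire's theorem their intersection is
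a dense $G_\delta$ set, and its elements have the required property.
\end{proof}

Under the assumptions of this theorem, the worst-case rate is thus
$\eta^{r_\mu\theta}$ exactly when $\kappa\le\kappa_\ast$, and the worst-case error
tends to zero exactly when $\kappa<\mu/s$. Furthermore, the little-$o$ statement in
Theorem~\ref{th:upper} cannot be replaced by any explicit faster rate.

\subsection{General Functionals}

Finally, we ask whether another functional in \eqref{rule} could do better. We keep
only the following features: property $(S_s)$, whose upper bound is the familiar
estimate $\psi(\alpha,e)\le C\eta\,\alpha^{-p-1/2}$, and the requirement that the
functional become arbitrarily small for the exact data $Tv_1$. Neither a spectral
representation nor continuity in $\alpha$ is assumed.

\begin{theorem}\label{th:general}
Assume \eqref{gap}, $0<\mu<b\le1$ and $K\ge2/h$. Let $\psi$ be any functional with
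property $(S_s)$ and $\inf_{\alpha\in(0,1]}\psi(\alpha,Tv_1)=0$. Suppose that
$\E(v_1,e)=\mathcal O(\eta^{r_b})$ as $\eta\to0$, uniformly in $e\in\N_1^0(K)$. Then
for every sufficiently small $\eta$ there are $e\in\N_1^0(K)$ of level $\eta$ and
$\xd$ with $\|\xd-v_1\|_\mu\le\frac12$ such that
\[
 \E(\xd,e)\ge c\,\eta^{r_\mu^2/r_b}.
\]
\end{theorem}
\begin{proof}
For $a=s$, formula \eqref{theta} reads $\theta=r_\mu/r_b$. By Lemmas~\ref{lem:over}
and~\ref{lem:test}, it therefore suffices to prove \eqref{A} for $x^0=v_1$. Put
$F_m:=\inf_{\ell_m\le\alpha\le1}\psi(\alpha,Tv_1)$, so that $F_m\to0$.

Take $\xd=v_1$ and $e=e^{m,d}$ with $d=\ell_m^b$ and $m$ large. The level is at most
$2\ell_m^{b+s}$, so some minimiser $\as$ has error at most $C\ell_m^b$. If
$\as\le\ell_{m+k}$, then by \eqref{coef} this error is at least
\[
 \tfrac12\xi_{[m+k]}\ge2^{ks/2-1}\ell_m^b .
\]
Hence $\as>\ell_{m+k}$ for a fixed $k$ that is independent of $m$. By $(S_s)$, we
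have $\psi(\alpha,e)\le C_3\ell_m^b$ for all $\alpha\ge\ell_{m+k+1}$, where
$C_3:=2C_0h^{-(k+1)s}$. The triangle inequality and the minimality of $\as$ now give
\[
 F_{m+k}\le\psi(\as,Tv_1)\le\psi(\as,y^\delta)+C_3\ell_m^b\le F_{m+k+1}+2C_3\ell_m^b .
\]
Summing these inequalities from $m$ onwards, we obtain
$F_{m+k}\le C\ell_m^b\le C\ell_{m+k}^b$. For small $\beta$, the left-hand side of
\eqref{A} is thus at most $F_{j(\beta)-1}\le C\beta^b$. For the remaining $\beta$ we
enlarge the constant.
\end{proof}

Since $r_\mu^2/r_b<r_\mu$, no rule of this kind is order optimal for two different
smoothness indices in $(0,1]$. The bound is attained: by Theorem~\ref{th:upper}
with $\kappa=0$, the functional $\psi_{s,b}$ gives the rate $\eta^{r_b}$ for
smoothness $b$ and the rate $\eta^{r_\mu^2/r_b}$ for every $\mu<b$. This covers the
modified heuristic discrepancy and Hanke--Raus rules with $q=p$, and the
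quasi-optimality rule when $p=\frac12$. For $p<\frac12$, the functional
\[
 \psi_{s,1}(\alpha,y^\delta)=\alpha\,\|(TT^\ast+\alpha I)^{-p-\frac32}(TT^\ast)^py^\delta\|
\]
has a strictly better worst-case rate than the quasi-optimality functional for
every $0<\mu<1$. For $p=0$ it is the Hanke--Raus functional; the earlier rates did
not distinguish between these two rules.

\section{Conclusion}

For nonzero solutions satisfying a H\"older source condition below the saturation
index, we have improved the known rates of the quasi-optimality, heuristic
discrepancy, Hanke--Raus ($q\le\frac12$) and simple L-curve rules, and we have
relaxed the noise condition under which they hold. For operators satisfying
\eqref{gap} and a sufficiently large noise constant, the resulting exponents are
exact. In the same setting, Theorem~\ref{th:general} gives the smallest loss
possible for any functional that has the properties assumed there.

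The lower bounds do not cover spectra with unbounded ratios of consecutive
eigenvalues. Nor do they concern rules that are not of the form \eqref{rule}, such
as the selection among local minimisers proposed by Raus and H\"amarik \cite{RH}.

\end{document}
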